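# Eligibility Traces under Model Mismatch: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long an eligibility trace can be when trajectories come from a simulator and the target is a robust value function. Roy, Xu and Pokutta introduced robust TD($\lambda$) for this problem and stated that it converges for every $\lambda$ when the uncertainty sets lie in the simplex. We give a two-state counterexample and then determine what can be achieved. Let $H$ be the effective horizon and $r$ the total variation radius of the uncertainty sets. When states are sampled uniformly, the longest trace that converges on every instance has length

$$\Theta\Big(\min\Big\{H,\ 1+\frac1{r^2H}\Big\}\Big).$$

The impossibility result covers all mixtures of multi-step returns, including time-varying ones. Robust TD($\lambda$) attains the bound, far outside the range in which its operator is a contraction. For arbitrary sampling we find the exact convergence threshold, which is much smaller. Our argument also extends the known convergence range of off-policy $\mathrm Q^*(\lambda)$ with discount $\vartheta$ from $\lambda<(1-\vartheta)/(2\vartheta)$ to $\lambda<\sqrt{1-\vartheta}/(2\vartheta)$ under uniform sampling.

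## 1 Introduction

A robust Markov Decision Process (MDP) evaluates a policy against the worst transition model in an uncertainty set [10, 12]. Roy, Xu and Pokutta [16] proposed to learn such values from a simulator by adding the support function of a confidence region to each temporal difference. Their algorithms use a *proxy* region, which may leave the probability simplex by an amount $\beta$. With discount factor $\vartheta$, their condition for robust Q-learning is $\vartheta(1+\beta)<1$. Their condition for robust TD-learning is $\vartheta(1+\rho\beta)<1$, where $\rho$ is the total weight of the eligibility trace. For $\beta=0$ this permits every trace, however large the uncertainty sets are.

The size of the sets does matter. The trace carries information along the transitions of the simulator, whereas the robust value depends on the transitions chosen by nature. This disagreement can amplify errors. In this work we ask how much of it a trace can tolerate. We measure it by the largest probability mass $r$ that nature can take from a simulator transition, and write $H=1/(1-\vartheta)$.

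**Contribution.** We prove the following results.

1. Suppose that states are sampled uniformly and $\vartheta(1+\beta)<1$. Put
$$\chi=\frac{\vartheta\lambda r}{\sqrt{\big(1-\vartheta(1+\beta)\big)\big(1-\vartheta\lambda(1-r)\big)}}.\tag{1}$$
Robust TD($\lambda$) converges on every instance if $\chi<1/2$, and fails almost surely on some instance if $\chi>2$ (Theorems 3.1 and 3.5).

2. No other trace improves on TD($\lambda$) by more than a constant factor. For $\beta=0$ the longest safe trace has length $\Theta(\min\{H,1+1/(r^2H)\})$ (Corollary 3.8).

3. With the arbitrary starting states and stopping times allowed in [16], the exact threshold is
$$\vartheta(1+\beta+2\lambda r)=1$$
(Theorem 4.3). Thus the condition of [16] for Q-learning is sharp. Their theorem on TD-learning is false, already for two states and Euclidean balls inside the simplex (Theorem 4.1).

For example, at $\beta=0$ and $r=1/H$, TD($\lambda$) with arbitrary sampling is safe only for traces of length at most $2$. With uniform sampling it is safe up to length $H/4$. We do not determine the best constant between $1/2$ and $2$ in the first result, or the case of equality in the third.

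**Related Work.** The closest earlier guarantees concern off-policy learning with uncut traces. Harutyunyan et al. [9] prove convergence of $\mathrm Q^\pi(\lambda)$ when $\vartheta(1+\lambda\varepsilon)<1$, where $\varepsilon$ is the $\ell_1$ distance between the two policies. For control they require $\lambda<(1-\vartheta)/(2\vartheta)$. The convergence half of our Theorem 4.3 adapts their contraction argument. Retrace [11] avoids such restrictions by cutting traces with likelihood ratios, but here those ratios depend on the unknown simulator. A least-squares version of multi-step robust evaluation [13] and operator splitting with an approximate model [15] have also been analyzed through contraction. Antrobius and Zhang [2] recently showed that unequal update rates can destabilize a different algorithm, differential TD-learning.

Our convergence proof bounds the modulus of continuity of a trajectory in time. It draws on two-point estimates for parabolic equations [1], couplings with concave distances [8], and recursive bounds for averaged nonexpansive iterations [3, 6]. Lemma 3.3 is a time-varying relative of Pemantle's theorem on unstable equilibria [14]. The schedule in Theorem 4.3 is in the spirit of chaotic relaxation [7].

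## 2 Preliminaries

We fix a policy and suppress actions. The state space $\mathcal X$ has size $n$, the cost vector is $c$, and $\vartheta\in(0,1)$. The simulator has transition matrix $P$ with rows $p_i$. We write $\|\cdot\|$ for the $\ell_\infty$ norm, $\mathbf e_i$ for the unit vectors, $x^\pm=\max\{\pm x,0\}$, and $\sigma_U(v)=\max_{x\in U}x^\top v$.

Each state has a compact convex proxy region $\widehat U_i\subseteq\{x:\sum_jx_j=0\}$ containing $0$. The true region is $U_i=\{x\in\widehat U_i:p_i+x\ge0\}$. Put $\widehat{\mathcal P}_i=p_i+\widehat U_i$ and

$$(Tv)(i)=c(i)+\vartheta\,\sigma_{\widehat{\mathcal P}_i}(v).$$

**Definition 2.1 (Instances).** Let $r\in(0,1]$ and $\beta\ge0$. These data form an *$(r,\beta)$-instance* if, for every $i$, each point of $\widehat U_i$ is within $\ell_1$ distance $\beta$ of $U_i$, and

$$\sum_j(p_{ij}-q_j^+)^+\le r\qquad\text{for all }q\in\widehat{\mathcal P}_i.$$

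The parameter $\beta$ is that of [16]. If $\beta=0$, then $r$ bounds the total variation radius and the fixed point of $T$ is the robust value function.

**Lemma 2.2.** Every $q\in\widehat{\mathcal P}_i$ has $\|q\|_1\le1+\beta$. For all $v,v'$ and $i$ there is a $q\in\widehat{\mathcal P}_i$ with $(Tv-Tv')(i)=\vartheta q^\top(v-v')$.

*Proof.* The vector $q$ is within distance $\beta$ of a probability vector, which gives the first claim. If $q_1$ and $q_0$ are maximizers at $v$ and $v'$, then

$$q_0^\top(v-v')\le\sigma_{\widehat{\mathcal P}_i}(v)-\sigma_{\widehat{\mathcal P}_i}(v')\le q_1^\top(v-v').$$

A convex combination of $q_0$ and $q_1$ gives equality. ∎

In particular, $T$ has a unique fixed point $\widehat v$ when $\vartheta(1+\beta)<1$.

We now recall the algorithm of [16], which follows the framework of [4]. The step sizes $\gamma_t\in(0,1]$ are deterministic, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Let $\mathcal F_t$ be the history before round $t$. In that round we simulate a trajectory $i_0,i_1,\dots$ from $P$ and set

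$$\widetilde d_m=c(i_m)+\vartheta v_t(i_{m+1})+\vartheta\sigma_{\widehat U_{i_m}}(v_t)-v_t(i_m),\qquad v_{t+1}(i)=v_t(i)+\gamma_t\sum_{m\ge0}z_m(i)\widetilde d_m.\tag{2}$$

The eligibility coefficient $z_m(i)$ is chosen before $i_{m+1}$ is drawn. Stopping a simulation means setting all later coefficients to zero. The conditional mean of $\widetilde d_m$ is $(Tv_t-v_t)(i_m)$.

**Definition 2.3 (Traces).** A *trace* is a sequence with $z_0=1$ and $0\le z_{m+1}\le\vartheta z_m$. Its generating function is $Z(\xi)=\sum_mz_m\xi^m$, and its *length* is $L=Z(1)\le H$. *Uniform sampling* with this trace means that $i_0$ is uniform on $\mathcal X$ and $z_m(i)=z_m\mathbf 1\{i=i_0\}$.

Traces correspond to mixtures of multi-step returns. TD($\lambda$), for $\lambda\in[0,1]$, has $z_m=(\vartheta\lambda)^m$ and $L=1/(1-\vartheta\lambda)$. Under uniform sampling, the expected update is $\gamma_t/n$ times the vector field of the *mean flow*

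$$\dot v=Z(P)(Tv-v).\tag{3}$$

Under (3), an error that is constant across states decays at rate exactly $L/H$. Thus $L$ measures the speedup over one-step learning.

**Definition 2.4 (Failure).** An algorithm *fails* on an instance if $T$ has a unique fixed point $\widehat v\ne0$ and, for every $v_0$, with probability $1$,

$$\limsup_{t\to\infty}\|v_t-\widehat v\|\ge\|\widehat v\|.$$

## 3 Robust TD-learning with uniform sampling

In this section we prove the square-root law. Throughout we write

$$g=1-\vartheta(1+\beta),\qquad a=\vartheta\lambda,\qquad w=1-a(1-r).$$

Then $w>g$, and $\chi=ar/\sqrt{gw}$ when $g>0$.

### 3.1 Convergence of robust TD($\lambda$)

A contraction argument needs $2ar<g$. The following theorem replaces $g$ by $\sqrt{gw}$. The gain comes from the fact that the flow averages over its own past, which damps the oscillations that the trace would otherwise amplify.

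**Theorem 3.1.** Let $g>0$ and $\chi<1/2$. On every $(r,\beta)$-instance, the mean flow of TD($\lambda$) satisfies

$$\|v(t)-\widehat v\|\le\frac{\|Tv(0)-v(0)\|}{(1/2-\chi)\,g}\,e^{-\nu t},\qquad\nu=\Big(\frac12-\chi\Big)\frac gw.\tag{4}$$

Moreover, robust TD($\lambda$) with uniform sampling converges to $\widehat v$ with probability $1$.

*Proof.* Put $\kappa=\sqrt{g/w}$, so that $0<\nu<\kappa<1$. Let $d=Tv(0)-v(0)$ and $F(v)=Tv-aPv$. Extend the solution by $v(t)=v(0)$ for $t<0$.

Since $Z(P)=(I-aP)^{-1}$, the function $y=(I-aP)v$ satisfies $\dot y+y=F(v)-d\,\mathbf 1\{t<0\}$ for $t\neq0$. Integrating from $-\infty$ gives, for all real $t$,

$$v(t)=aPv(t)+\mathbb E\,F(v(t-E))-d\,\mathbb P(E>t),\tag{5}$$

where $E$ is exponential with mean $1$.

We compare (5) at two times $s<t$. Let $\tau=t-s$, let $E'$ be an independent copy of $E$, and put

$$t^*=t-E,\qquad s^*=\begin{cases}t^*&\text{if }E\ge\tau,\\ s-E'&\text{if }E<\tau.\end{cases}$$

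By memorylessness, $s-s^*$ is again exponential with mean $1$. Write $\Delta=v(t)-v(s)$ and $\Delta^*=v(t^*)-v(s^*)$. Then

$$\Delta=\mathbb E\big[aP\Delta+F(v(t^*))-F(v(s^*))\big]+d\,\mathbb P(s<E\le t).$$

Fix a coordinate $i$ and an outcome of $(E,E')$. Take $q$ from Lemma 2.2 for the pair $v(t^*),v(s^*)$. By Definition 2.1 there is a vector $u$ with $0\le u\le\min\{p_i,q^+\}$ and total mass exactly $1-r$. Coordinate $i$ of the bracket equals

$$a\,u^\top\Delta+(\vartheta q-au)^\top\Delta^*+a(p_i-u)^\top(\Delta-\Delta^*).$$

The first and third coefficient vectors have $\ell_1$ norms $1-w$ and $ar$. Since $0\le au\le\vartheta q^+$, the second has norm $\vartheta\|q\|_1-a(1-r)\le w-g$. We take expectations, maximize over $i$, move the first term to the left and divide by $w$. This gives

$$\|\Delta\|\le(1-\kappa^2)\,\mathbb E\|\Delta^*\|+\chi\kappa\,\mathbb E\|\Delta-\Delta^*\|+\frac{\|d\|}{w}\,\mathbb P(s<E\le t).\tag{6}$$

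Now define

$$\Psi(s,t)=e^{-\nu s}\big(1-e^{-\kappa(t-s)}\big).$$

Fix $t_1>0$. Let $M$ be the least constant such that $\|v(t)-v(s)\|\le M\Psi(s,t)$ for all $s\le t\le t_1$. It is finite because $v$ is bounded and Lipschitz on $(-\infty,t_1]$. For $s<t\le t_1$ put

$$X=1-e^{-\tau},\qquad Y=e^{-\kappa\tau}-e^{-\tau}\ge0,$$

so that $\Psi(s,t)=e^{-\nu s}(X-Y)$. We bound the three terms of (6) in turn.

For the first term, $\|\Delta^*\|\le M\Psi(s^*,t^*)$, and

$$\begin{aligned}e^{\nu s}\,\mathbb E\Psi(s^*,t^*)&=\int_0^\tau e^{-x}\Big(\frac1{1-\nu}-\frac{e^{-\kappa(\tau-x)}}{1+\kappa-\nu}\Big)dx\\&=\frac X{1-\nu}-\frac Y{(1-\kappa)(1+\kappa-\nu)}\ \le\ \frac X{1-\nu}-\frac Y{1-\kappa^2}.\end{aligned}$$

For the second term, $\Delta^*=0$ if $E\ge\tau$. Otherwise $\|\Delta-\Delta^*\|\le\|v(t)-v(t^*)\|+\|v(s)-v(s^*)\|$. Hence

$$e^{\nu s}\|\Delta-\Delta^*\|\le M\Big(\kappa\min\{E,\tau\}+\mathbf 1\{E<\tau\}\,e^{\nu E'}(1-e^{-\kappa E'})\Big).$$

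We have $\mathbb E\min\{E,\tau\}=\mathbb P(E<\tau)=X$ and

$$\mathbb E\,e^{\nu E'}(1-e^{-\kappa E'})=\frac{\kappa}{(1-\nu)(1+\kappa-\nu)}\le\frac\kappa{1-\nu}.$$

Therefore $e^{\nu s}\,\mathbb E\|\Delta-\Delta^*\|\le2\kappa MX/(1-\nu)$.

For the third term, $\mathbb P(s<E\le t)\le e^{-s^+}X\le e^{-\nu s}X$.

Substitute these bounds in (6), and use $1-\kappa^2+2\chi\kappa^2=1-2\nu\le(1-\nu)^2$. We obtain

$$e^{\nu s}\|\Delta\|\le M(X-Y)-\Big(\nu M-\frac{\|d\|}w\Big)X.$$

If $\nu M>\|d\|/w$, then $X\ge X-Y$ shows that a constant smaller than $M$ would work. Thus $M\le\|d\|/(\nu w)$ for every $t_1$. It follows that $v(t)$ is Cauchy as $t\to\infty$. Its limit is an equilibrium of (3), hence equals $\widehat v$. Letting $t\to\infty$ in the definition of $M$ proves (4).

For the stochastic iteration we use the theorem of Borkar and Meyn [5, Theorems 2.1 and 2.2]. It states that $v_{t+1}=v_t+\gamma_t(f(v_t)+\eta_t)$ converges almost surely to $\widehat v$ under the following conditions:

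- $f$ is Lipschitz and $\widehat v$ is globally asymptotically stable for $\dot v=f(v)$;
- $f_\infty(v)=\lim_{b\to\infty}f(bv)/b$ exists and $0$ is asymptotically stable for $\dot v=f_\infty(v)$;
- $\eta_t$ is a martingale difference with conditional second moment $O(1+\|v_t\|^2)$.

Here $f=Z(P)(Tv-v)/n$, and $f_\infty$ is the same field with $c=0$. The first two conditions follow from Lemma 2.2 and (4), since $\|d\|\le2\|v(0)-\widehat v\|$. The third holds because $|\widetilde d_m|=O(1+\|v_t\|)$ and the trace is summable. ∎

The proof also applies to control. Simulate state-action pairs $(i_m,\mathsf a_m)$ under any fixed behavior policy, starting from a uniformly random pair. With $v_t(i)=\min_{\mathsf a}\mathrm Q_t(i,\mathsf a)$, update the Q-factor of the starting pair by

$$\gamma_t\sum_m(\vartheta\lambda)^m\Big(c(i_m,\mathsf a_m)+\vartheta v_t(i_{m+1})+\vartheta\sigma_{\widehat U_{i_m}^{\mathsf a_m}}(v_t)-\mathrm Q_t(i_m,\mathsf a_m)\Big).$$

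When all regions are $\{0\}$, this is $\mathrm Q^*(\lambda)$ of [9] with uniform sampling.

**Corollary 3.2.** Let $g>0$ and $\lambda<\sqrt g/(2\vartheta)$. With probability $1$, this iteration converges to the fixed point of the proxy robust Q-operator. For $\beta=0$, it therefore finds the optimal Q-factors whenever $\lambda<\sqrt{1-\vartheta}/(2\vartheta)$.

*Proof.* Repeat the proof on state-action pairs with $r=1$. Then $w=1$ and $u=0$, so (6) needs only that the operator is $(1-g)$-Lipschitz in $\ell_\infty$. This follows from Lemma 2.2, because taking a minimum over actions is nonexpansive. ∎

### 3.2 A matching counterexample

The following lemma turns an instability of the expected update into almost sure nonconvergence.

**Lemma 3.3.** Let $I_t\subseteq\mathcal X$ be deterministic sets, with each state belonging to infinitely many of them. Let $J_t$ be deterministic matrices whose rows outside $I_t$ vanish. Suppose that an adapted process satisfies, whenever $\|x_t\|\le R$,

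$$x_{t+1}=(I+\gamma_tJ_t)x_t+\gamma_t\eta_t.$$

Here $\eta_t$ is supported on $I_t$, has conditional mean zero, and satisfies

$$\|\eta_t\|_2\le c_1,\qquad\mathbb E[(u^\top\eta_t)^2\mid\mathcal F_t]\ge c_2\|u\|_2^2\quad\text{for all }u\text{ supported on }I_t,$$

with constants $c_1,c_2>0$. Suppose also that the recursion $y_{t+1}=(I+\gamma_tJ_t)y_t$, started at some time, has an unbounded solution. Then almost surely $\|x_t\|>R$ infinitely often.

*Proof.* Let $B_t$ be the subspace of values $y_t$ that give bounded solutions. Fix $t_0$. We claim that $\mathbf e_i\notin B_{t_1+1}$ for some $t_1\ge t_0$ and $i\in I_{t_1}$.

Otherwise the range of $J_t$ lies in $B_{t+1}$ for every $t\ge t_0$. Since $(I+\gamma_tJ_t)B_t\subseteq B_{t+1}$, this gives $B_t\subseteq B_{t+1}$. Then $B_t$ eventually contains every unit vector, contrary to the existence of an unbounded solution.

Let $\widetilde x$ follow the noisy linear recursion from $x_{t_0}$. It uses $\widetilde\eta_t=\eta_t$ until $x$ is first outside the ball of radius $R$, and independent random signs on $I_t$ from then on. For a time $t_2>t_1$ and a coordinate $j$,

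$$\widetilde x_{t_2}(j)=m+\sum_{t=t_0}^{t_2-1}u_t^\top\widetilde\eta_t.$$

Here $m$ is $\mathcal F_{t_0}$-measurable, and $u_t$ is deterministic and supported on $I_t$. By the claim, we can choose $t_2$ and $j$ to make $|u_{t_1}(i)|$, and hence $V=\sum_t\|u_t\|_2^2$, arbitrarily large.

Given $\mathcal F_{t_0}$, the second moment of $\widetilde x_{t_2}(j)$ is at least $m^2+\min\{c_2,1\}V$. By Azuma's inequality, its fourth moment is $O(m^4+V^2)$. For large $V$, the Paley–Zygmund inequality therefore gives $|\widetilde x_{t_2}(j)|>R$ with conditional probability at least some $c_3>0$ that depends only on $c_1,c_2,n$. On this event $x$ is outside the ball at some time in $[t_0,t_2]$.

Thus the event that $x$ stays in the ball after a given time has conditional probability at most $1-c_3$ at every later time $t_0$. By Lévy's zero–one law it has probability zero. ∎

We next define the *ring instances*. Fix $r\in(0,1)$, $\beta\ge0$, an integer $K\ge1$, and shifts $\ell,\ell'\in\mathbb Z_{2K}$. A state $(k,\pm)$ consists of a position $k\in\mathbb Z_{2K}$ and a sign. The two states at position $k$ share the transition vector and proxy region

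$$p_k=\frac{1-r}2\big(\mathbf e_{k+\ell,+}+\mathbf e_{k+\ell,-}\big)+r\,\mathbf e_{k+\ell',-},$$

$$\widehat U_k=\Big\{x(\mathbf e_{k+\ell,+}-\mathbf e_{k+\ell',-})+y(\mathbf e_{k+\ell,+}-\mathbf e_{k+\ell+K,-}):\ 0\le x\le r,\ 0\le y\le\beta/2\Big\}.$$

The costs are $c(k,\pm)=\pm1-\vartheta(r+\beta)$.

This is an $(r,\beta)$-instance. Setting $y=0$ moves a point by at most $\beta$ and puts it in $U_k$. The first direction removes mass at most $r$. The state $(k+\ell+K,-)$ has no nominal mass unless it equals $(k+\ell',-)$, in which case its entire nominal mass is $r$.

The vector $\widehat v(k,\pm)=\pm1$ is a fixed point of $T$. If $\|v-\widehat v\|\le1$, then $x=r$ and $y=\beta/2$ is a maximizer at $v$. Hence on this ball

$$Tv-v=(\vartheta P^*-I)(v-\widehat v)$$

for a fixed matrix $P^*$. Call a vector $f$ *odd* if $f(k,\pm)=f_k$ and $f_{k+K}=-f_k$. For odd $f$,

$$(Pf)_k=(1-r)f_{k+\ell}+rf_{k+\ell'},\qquad(P^*f)_k=(1+\beta)f_{k+\ell}.\tag{7}$$

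**Lemma 3.4.** On a ring instance, draw $i_0$ uniformly from sets $I_t$ as in Lemma 3.3, and update only $v_t(i_0)$. Use weights with $z_0=1$ and $0\le z_{m+1}\le\vartheta z_m$, where $z_m$ may depend on $t$ and on the positions of $i_0,\dots,i_m$. Write the expected update on the ball $\|v_t-\widehat v\|\le1$ as $\gamma_tJ_t(v_t-\widehat v)$. If $y_{t+1}=(I+\gamma_tJ_t)y_t$ has an unbounded real or complex solution, then almost surely $\limsup_t\|v_t-\widehat v\|\ge1$.

*Proof.* Fix $R<1$ and suppose $\|v_t-\widehat v\|\le R$. The sum $G=\sum_mz_m\widetilde d_m$ is uniformly bounded.

With probability $1-r$, the first move uses the first term of $p_k$. Given this event and all states other than $i_1$, the sign of $i_1$ is a fair coin. If $i_1$ has position $j$, changing its sign changes $G$ by

$$(\vartheta-z_1)\big(v_t(j,+)-v_t(j,-)\big)+2z_1\ge2\vartheta(1-R).$$

Hence $\operatorname{Var}(G\mid\mathcal F_t,i_0)\ge(1-r)\vartheta^2(1-R)^2$. By the law of total variance, the noise in the update $G\mathbf e_{i_0}$ satisfies Lemma 3.3 with $c_2=(1-r)\vartheta^2(1-R)^2/n$.

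An unbounded complex solution has an unbounded real or imaginary part. Apply Lemma 3.3 and let $R\uparrow1$. ∎

The odd vector $f_k=e^{\mathrm i\pi k/K}$ is an eigenvector of both matrices in (7). Put $\zeta=e^{\mathrm i\pi\ell/K}$ and $\zeta'=e^{\mathrm i\pi\ell'/K}$. Under uniform sampling, $f$ is an eigenvector of $nJ_t$ with eigenvalue

$$\mu_Z(\zeta,\zeta')=Z\big((1-r)\zeta+r\zeta'\big)\,\big((1-g)\zeta-1\big).\tag{8}$$

The real part of (8) is harmonic in each variable on a neighborhood of the closed bidisc $\{|\zeta|,|\zeta'|\le1\}$. By the maximum principle and the density of the roots of unity, we obtain:

> $(\ast)$ If $\operatorname{Re}\mu_Z>0$ somewhere on the closed bidisc, then $\operatorname{Re}\mu_Z>0$ for some ring instance.

**Theorem 3.5.** If $g>0$ and $\chi>2$, then robust TD($\lambda$) with uniform sampling fails on some $(r,\beta)$-instance.

*Proof.* By continuity we may assume $r<1$. For $Z(\xi)=1/(1-a\xi)$, the equation $\mu=\mu_Z(\zeta,\zeta')$ is equivalent to

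$$1+\mu=\big(1-g+(1-w)\mu\big)\zeta+ar\mu\,\zeta'.$$

It has a solution $(\zeta,\zeta')$ in the closed bidisc whenever

$$|1+\mu|<|1-g+(1-w)\mu|+ar|\mu|.\tag{9}$$

Take $\mu=\mathrm i\kappa$ with $\kappa=\sqrt{g/w}$. By Cauchy–Schwarz,

$$|1-g+(1-w)\mathrm i\kappa|\ge\frac{1-g+(1-w)\kappa^2}{\sqrt{1+\kappa^2}}\ge|1+\mathrm i\kappa|-2g.$$

Since $ar\kappa=\chi g>2g$, inequality (9) holds. It still holds for a nearby $\mu$ with positive real part.

By $(\ast)$, some ring has $\operatorname{Re}\mu_Z>0$. On that ring $\prod_t|1+\gamma_t\mu_Z/n|=\infty$, so Lemma 3.4 applies. ∎

### 3.3 A lower bound for all traces

One might hope to do better with $n$-step returns, heavy-tailed traces, or a schedule of traces. The following lemma rules this out. Stability on all rings confines the values of $Z$ near $1$ to a narrow sector, which limits how fast $Z$ can grow.

**Lemma 3.6.** Let $\beta=0$, $h=1-\vartheta$ and $0<r\le\sqrt h$. If a trace has $\operatorname{Re}\mu_Z\le0$ on the closed bidisc, then $L\le2500\,h/r^2$.

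*Proof.* If $r<50h$, this follows from $L\le1/h$. So assume $50h\le r\le\sqrt h$, which forces $h\le1/2500$.

Fix $s\in[h,r/2]$ and put $\psi=\sqrt{rs/2}\le r/2$. Then

$$|1-s-(1-r)e^{\pm\mathrm i\psi}|^2\le(r-s)^2+\psi^2\le(r-s/2)^2.$$

Thus every $\xi$ with $|\xi-(1-s)|\le s/2$ can be written, for either sign, as $(1-r)e^{\pm\mathrm i\psi}+r\zeta'$ with $|\zeta'|\le1$. The hypothesis gives $\operatorname{Re}[Z(\xi)(1-\vartheta e^{\pm\mathrm i\psi})]\ge0$ for both signs. Therefore

$$|\operatorname{Im}Z(\xi)|\le\frac{1-\vartheta\cos\psi}{\vartheta\sin\psi}\operatorname{Re}Z(\xi)\le\frac{1.2\,h}\psi\operatorname{Re}Z(\xi).$$

Here we used $1-\vartheta\cos\psi\le h+\psi^2/2\le9h/8$ and $\vartheta\sin\psi\ge0.99\psi$.

The Taylor coefficients of $Z$ at $1-s$ are real. The last bound and the mean value property give

$$\frac s2Z'(1-s)=\frac1\pi\int_0^{2\pi}\operatorname{Im}Z\Big(1-s+\frac s2e^{\mathrm i\phi}\Big)\sin\phi\,d\phi\le\frac{2.4\,h}\psi Z(1-s).$$

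Hence

$$\frac{Z'(1-s)}{Z(1-s)}\le\frac{7h}{r^{1/2}s^{3/2}}\qquad(h\le s\le r/2).\tag{10}$$

We now bound $Z$ successively at $1-r/2$, at $1-h$ and at $1$.

For $\xi=1-r/2$, the numbers $b_m=z_m\xi^m$ lie in $[0,1]$. So

$$Z(\xi)^2=\sum_mb_m^2+2\sum_{l<m}b_lb_m\le Z(\xi)+2\sum_mmb_m\le Z(\xi)+2Z'(\xi).$$

By (10), $Z(1-r/2)\le1+40h/r^2\le41h/r^2$.

Next, integrating (10) gives

$$\log\frac{Z(1-h)}{Z(1-r/2)}\le14\sqrt{h/r}<2.$$

Finally, $z_{m+1}\le\vartheta z_m$ implies $\sum_mmz_m\le\vartheta(\sum_mmz_m+L)$. The distribution $z_m/L$ therefore has mean at most $\vartheta/h$. Jensen's inequality gives $Z(1-h)\ge L\vartheta^{\vartheta/h}\ge L/e$.

Together these bounds give $L\le41e^3h/r^2\le2500h/r^2$. ∎

**Theorem 3.7.** Suppose that round $t$ uses uniform sampling with a deterministic trace of length $L_t$. If

$$\limsup_{N\to\infty}\frac{\sum_{t\le N}\gamma_tL_t}{\sum_{t\le N}\gamma_t}>2500\max\Big\{1,\frac1{r^2H}\Big\},$$

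then robust TD-learning fails on some $(r,0)$-instance.

*Proof.* Replace $r$ by $\min\{r,\sqrt h\}$, so that the right side is $2500h/r^2$. The set of traces is convex and compact in $\ell_1$. Hence a subsequence of the $\gamma$-weighted average traces converges to a trace $\overline Z$ of length greater than $2500h/r^2$. By Lemma 3.6 and $(\ast)$, some ring has $\operatorname{Re}\mu_{\overline Z}>0$.

On that ring, the matrices $J_t$ share the eigenvector $f$, with bounded eigenvalues $\mu_{Z_t}/n$. Since $\sum\gamma_t^2<\infty$, for large $t_0$ we have

$$\log\prod_{t=t_0}^N\Big|1+\frac{\gamma_t\mu_{Z_t}}n\Big|\ge\frac1n\sum_{t\le N}\gamma_t\operatorname{Re}\mu_{Z_t}-O(1).$$

The expression (8) is linear in $Z$, so the right side tends to infinity along the subsequence. Apply Lemma 3.4. ∎

**Corollary 3.8.** Let $L^*$ be the supremum of the lengths of traces for which robust TD-learning with uniform sampling converges almost surely to the robust value function on every $(r,0)$-instance. Then

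$$\min\Big\{H,\ 1+\frac1{4r^2H}\Big\}\le L^*\le\min\Big\{H,\ 2500\Big(1+\frac1{r^2H}\Big)\Big\}.$$

*Proof.* The upper bound follows from Theorem 3.7 and $L\le H$. For the lower bound, choose $\lambda$ so that $L=1/(1-a)$ equals the left side. Since $w\ge1/L$ and $aL=L-1$,

$$\chi^2\le a^2r^2HL=a(L-1)r^2H<1/4.$$

Now apply Theorem 3.1. ∎

**Remark 3.9.** The corollary also determines the best speed of the mean flow. For $L=\min\{H,1+1/(16r^2H)\}$ we have $\chi\le1/4$, so $ar\le w/4$ and $w\le4/(3L)$. Then (4) gives $\nu\ge3L/(16H)$. Constant errors show that no trace of length $L$ has a rate above $L/H$. The best inverse decay rate of a safe trace is therefore $\Theta(\min\{H,1+r^2H^2\})$. This concerns the flow (3) and is not a bound on sample complexity.

## 4 Robust TD-learning with arbitrary sampling

In Section 3 all states were updated at the same rate. In this section we drop that requirement and show that the square-root gain disappears.

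### 4.1 Every-visit TD($\lambda$) on two states

Theorem 3.9 of [16] asserts exact convergence whenever $\beta=0$. The following example contradicts it.

**Theorem 4.1.** Let $\vartheta=0.99$, $\lambda=0.9$, and

$$p_1=p_2=p=(\tfrac34,\tfrac14),\qquad c=(1,0),\qquad\widehat U_1=\{(x,-x):|x|\le\tfrac14\},\qquad\widehat U_2=\{0\}.$$

Then $\beta=0$. Start each simulation from $p$ and stop it after $20$ transitions. For every $v_0$, every-visit robust TD($\lambda$) converges to the robust value function with probability $0$.

*Proof.* The robust value function is $\widehat v=(100,\ 74.25/0.7525)$, so $\widehat v(1)>\widehat v(2)$. Near $\widehat v$, nature therefore chooses the matrix $P^*$ with rows $(1,0)$ and $p$.

The every-visit coefficients are $z_m(i)=\sum_{l\le m}a^{m-l}\mathbf 1\{i_l=i\}$ for $m<20$, where $a=0.891$. The simulated states are independent with law $p$. Near $\widehat v$, the expected update is thus $\gamma_tJ(v_t-\widehat v)$, where

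$$J=20\big(\operatorname{diag}(p)+A\,pp^\top\big)(\vartheta P^*-I),$$

$$A=\sum_{k=1}^{19}\Big(1-\frac k{20}\Big)a^k\ge\frac a{1-a}-\frac a{20(1-a)^2}>4.$$

Since $p^\top P^*p=23/32$ and $p^\top p=20/32$,

$$\frac{\operatorname{tr}J}{20}=\frac{13\vartheta}{16}-1+A\,\frac{23\vartheta-20}{32}>-0.196+4\cdot0.086>0.$$

So $J$ has an eigenvalue with positive real part.

At $\widehat v$ the update has mean zero, and $\widetilde d_m=\vartheta(\widehat v(i_{m+1})-p^\top\widehat v)$. The two constant trajectories produce nonzero multiples of $\mathbf e_1$ and $\mathbf e_2$. The covariance of the update is therefore positive definite at $\widehat v$, and by continuity on a small closed ball around it. Lemma 3.3 applies with $I_t=\mathcal X$. ∎

The proof in [16] absorbs the support function into an expectation over trajectories chosen by nature. That step changes the law of the eligibility coefficients, which the algorithm generates from the simulator.

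### 4.2 The exact threshold

We allow any rule for starting and stopping simulations, subject to the following conditions.

**Assumption 4.2.** The eligibility coefficients satisfy $z_{-1}(i)=0$ and

$$0\le z_m(i)\le\vartheta\lambda z_{m-1}(i)+\mathbf 1\{i_m=i\}.$$

In round $t$, put $S_t(i)=\sum_m(z_m(i)-\vartheta\lambda z_{m-1}(i))^+$ and $\delta_t(i)=\mathbb E[S_t(i)\mid\mathcal F_t]$. There is a constant $C$ such that, almost surely,

$$\delta_t(i)\le C,\qquad\mathbb E[S_t(i)^2\mid\mathcal F_t]\le C\delta_t(i)^2,\qquad\sum_t\gamma_t\delta_t(i)=\infty.$$

This includes uniform sampling. It also includes the every-visit and restart methods with independent, identically distributed simulations, provided their length has a finite second moment and each state has a positive chance of being updated.

**Theorem 4.3.** Let $\alpha=\vartheta(1+\beta+2\lambda r)$.

1. If $\alpha<1$, every iteration (2) satisfying Assumption 4.2 converges almost surely to $\widehat v$ on every $(r,\beta)$-instance.
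2. If $\alpha>1$, then for any step sizes as in Section 2, some iteration satisfying Assumption 4.2 fails on some $(r,\beta)$-instance.

*Proof.* For the first claim, fix $t$ and $i$, and put $x=v_t-\widehat v$. Expectations are conditional on $\mathcal F_t$. Split $z_m(i)=s_m+y_m$, where $y_m=\min\{z_m(i),\vartheta\lambda z_{m-1}(i)\}$. Then $y_0=0$, $\sum_ms_m=S_t(i)$, and $s_m=0$ unless $i_m=i$. Also $\sum_mz_m(i)\le S_t(i)/(1-\vartheta\lambda)$, so the sums below are integrable.

Choose $q_j\in\widehat{\mathcal P}_j$ with $(Tv_t-v_t)(j)=\vartheta q_j^\top x-x(j)$. Then

$$\mathbb E\sum_mz_m(i)\widetilde d_m=-\delta_t(i)x(i)+\mathbb E\sum_m\Big(\vartheta z_m(i)q_{i_m}^\top x-y_{m+1}x(i_{m+1})\Big).\tag{11}$$

Given the history through step $m$, the mean of $y_{m+1}\mathbf e_{i_{m+1}}$ is $\vartheta z_m(i)u$ for some $0\le u\le\lambda p_{i_m}$. For $q=q_{i_m}$ we have $(u_j-q_j)^+\le q_j^-+\lambda(p_{i_mj}-q_j^+)^+$ and $2\sum_jq_j^-\le\beta$. Hence

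$$\|q-u\|_1=1-\|u\|_1+2\sum_j(u_j-q_j)^+\le1+\beta+2\lambda r-\|u\|_1.$$

The last expectation in (11) thus has absolute value at most

$$\|x\|\,\mathbb E\sum_m\big(\alpha z_m(i)-y_{m+1}\big)\le\alpha\delta_t(i)\|x\|.$$

We can therefore write the error recursion as

$$x_{t+1}(i)=(1-\gamma_t\delta_t(i))x_t(i)+\gamma_t\delta_t(i)F_t(i),$$

with $|\mathbb EF_t(i)|\le\alpha\|x_t\|$ and conditional variance $O(1+\|x_t\|^2)$. By [17, Lemma 1], a finite-dimensional recursion of this form tends to zero almost surely if $\alpha<1$ and the steps in each coordinate lie in $[0,1]$, have infinite sum, and have finite sum of squares. Assumption 4.2 gives these conditions from some round onward.

For the second claim we may assume $r<1$. Put $\overline\vartheta=\vartheta(1+\beta)$ and $b=\vartheta\lambda r$. Then $\alpha>1$ means $(\overline\vartheta+b)/(1-b)>1$. So we can choose $N$ such that the numbers

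$$\omega_m=(\overline\vartheta+b)b^{m-1}\quad(1\le m<N),\qquad\omega_N=\overline\vartheta\,b^{N-1}$$

have sum $\Gamma>1$. Take the ring with an even $K>N$ and shifts $\ell=K+1$, $\ell'=1$.

We first check that $\widehat v$ is the only fixed point, even if $\overline\vartheta\ge1$. Any fixed point has the form $v(k,\pm)=\pm1+x_k$. The differences $D_k=x_k-x_{k+K}$ satisfy $D_k=\varphi(D_{k+\ell})$, where

$$\varphi(D)=\vartheta\Big((1-2r)D+(r+\beta/2)\big[(2+D)^+-(2-D)^+\big]\Big).$$

This function is odd and is at least $\vartheta(1-r)D$ for $D\ge0$, so it preserves signs. Since $K\ell\equiv K\pmod{2K}$, the numbers $D_k$ and $D_{k+K}=-D_k$ have the same sign. Hence $D=0$. The fixed point equation becomes $x_k=\vartheta x_{k+\ell}$, which gives $x=0$.

Now divide the rounds into consecutive blocks $j=0,1,\dots$. In block $j$, draw $i_0$ uniformly from the four states at positions $j$ and $j+K$, and update only $i_0$. Use $z_m=(\vartheta\lambda)^m$ if $m<N$ and each of the first $m$ moves advanced the position by exactly one. Otherwise use $z_m=0$.

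By (7), for an odd error $f$ the linearized mean of $\sum_mz_m\widetilde d_m$ from position $k$ is

$$-\sum_{m<N}b^m\big(f_{k+m}+\overline\vartheta f_{k+m+1}\big)=-f_k-\sum_{m=1}^N\omega_mf_{k+m}.$$

So the linear recursion of Lemma 3.4 preserves odd vectors. During block $j$ it moves $f_j$ towards the fixed target $-\sum_m\omega_mf_{j+m}$. The distance to this target is multiplied by $\theta_j=\prod_t(1-\gamma_t/4)$, with the product taken over the block.

Start from the odd vector with $f_0=\dots=f_{K-1}=-1$. Let $Y_j$ be the value of $f_j$ after block $j$, and put $Y_{-K}=\dots=Y_{-1}=1$. At the start of block $j$ we have $f_{j+m}=-Y_{j+m-K}$ for $0\le m<K$. Hence

$$Y_j=(1-\theta_j)\sum_{m=1}^N\omega_mY_{j+m-K}-\theta_jY_{j-K}.$$

By induction, $|Y_l|\le\Gamma^j$ for all $l<j$. Choose $\varepsilon\in(0,1)$ with $\Gamma'=(1-\varepsilon)\Gamma-\varepsilon>1$, and make block $j$ long enough that $\theta_j\le\varepsilon\Gamma^{-j}$. If the preceding $K$ values are all at least $\mu\ge1$, then

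$$Y_j\ge(1-\varepsilon)\Gamma\mu-\varepsilon\ge\Gamma'\mu.$$

Thus $Y_j\to\infty$, and Lemma 3.4 gives failure.

Finally, $S_t(i)=\mathbf 1\{i=i_0\}$ and $\delta_t(i)\in\{0,1/4\}$. The step sizes in each block sum to at least $4(1-\varepsilon)$. So Assumption 4.2 holds. ∎

**Remark 4.4.** For $\lambda=0$, the iteration is robust Q-learning with one action. If it converges, its noise series converges almost surely, and so does $\sum_t\gamma_t\delta_t(i)(Tv_t-v_t)(i)$. Its limit must then be a fixed point of $T$. Theorem 4.3 therefore gives an instance with no limit at all whenever $\vartheta(1+\beta)>1$.

Uniform sampling does not help in this case. On the same ring, the odd vector $f_k=(-1)^ke^{\mathrm i\pi k/K}$ is an eigenvector of $\vartheta P^*-I$ with eigenvalue $\overline\vartheta e^{\mathrm i\pi/K}-1$, which has positive real part for large $K$. Thus the threshold $\vartheta(1+\beta)=1$ in [16, Theorem 3.3] cannot be raised for general convex confidence regions.
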